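\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\mW}{\mathsf{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}

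\begin{document}
\title[]{The optimal accuracy of sparse preconditioners for operators of negative order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately one sparse matrix can invert a discrete operator of order $-2s$ in $d$ dimensions. Two operators are treated, both on piecewise constants over a quasi-uniform mesh with $N$ elements. The first is the power $-s$, with $0<s<1$, of the mixed discrete Laplacian on a polyhedral Lipschitz domain. The second is the Laplace single layer operator on the connected boundary of a Lipschitz polyhedron in $\reals^{d+1}$, $d\geq2$, for which $s=\frac12$. For $1\leq k\leq cN$, the smallest relative error in the energy norm attainable with $kN$ nonzero entries has the exact order $k^{-1/2-2s/d}$, uniformly in $N$. For the single layer operator in three dimensions, accuracy $\varepsilon\in[C/N,c]$ therefore takes exactly of the order $N/\varepsilon$ entries. Long-range entries are indispensable: a preconditioner of range $r$ has condition number at least $cr^{-2s(1-s)}$. The upper bound is an existence result, and no fast assembly is claimed.
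\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
The subject of this paper is the relation between the cost and the quality of a sparse preconditioner for an operator of negative order. Let $\mV$ be the symmetric positive definite $N\times N$ matrix of such an operator in the standard finite element basis. We solve $\mV f=u$ by the iteration
\[
f\leftarrow f+\mB(u-\mV f),
\]
where $\mB$ is a single sparse matrix, and no coarse grid is involved. With $\nnz(\mB)$ denoting the number of nonzero entries, the best contraction number in the energy norm that $kN$ entries can achieve is
\begin{equation}
\label{eq:intro-eps}
\varepsilon_k(\mV^{-1})=\inf\left\{\norm{\Id-\mB\mV}_{\mV}\,:\,\nnz(\mB)\leq kN\right\}.
\end{equation}
Our goal is to find the order of this quantity.

The question is suggested by the work of B\ae rland \cite{baerland} on $A_h^{-s}$, where $A_h=\nabla_h^*\nabla_h$ is the mixed discrete Laplacian. Such operators represent the norms of Lagrange multipliers in interface problems, cf.\ \cite{bkm}. It is observed in \cite{baerland} that the usual combination of smoothing and coarse grid correction cannot be expected to work for them. The remedy proposed there is to place a multilevel preconditioner for a fractional $H(\dv)$ operator between $\nabla_h^*$ and $\nabla_h$. When $s=1$ the middle factor can be taken diagonal, and the result is a sparse matrix. When $0<s<1$ the inverse $A_h^s$ is nonlocal, and it is much less clear what a sparse matrix can do.

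We consider piecewise constants on a quasi-uniform mesh of dimension $d$, and two choices of $\mV$. One is the matrix of $A_h^{-s}$, $0<s<1$, on a bounded polyhedral Lipschitz domain. The other is the Galerkin matrix of the Laplace single layer operator on the connected boundary of a Lipschitz polyhedron in $\reals^{d+1}$, $d\geq2$, and then $s=\frac12$. Our main result, Theorem \ref{thm:main}, is that in both cases
\begin{equation}
\label{eq:intro-main}
c\,k^{-\frac12-\frac{2s}{d}}\leq\varepsilon_k(\mV^{-1})\leq C\,k^{-\frac12-\frac{2s}{d}},\qquad 1\leq k\leq cN,
\end{equation}
with constants independent of $k$ and $N$. On the surface of a polyhedron in $\reals^3$, the best condition number attainable with $kN$ entries is thus $1+\Theta(1/k)$, for $k$ between a fixed constant and $cN$. In fact, \eqref{eq:intro-main} holds for every member of a class of matrices defined by ellipticity and a mean-square decay condition.

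To see where the exponent comes from, suppose that the entries of $\mV^{-1}$ at a distance of $\rho$ mesh widths have size $\rho^{-d-2s}$. If $k=R^d$ entries are kept in a row, the remaining ones have Euclidean norm at least of the order $R^{-d/2-2s}$. This explains the lower bound. It is not evident that the same order can be reached in the energy norm, because the small entries carry almost all the energy of a smooth function. Indeed, we show that a matrix which only couples elements within distance $r\geq h$ gives a condition number of at least $cr^{-2s(1-s)}$. We will instead thin out each far-field block by a discrepancy argument, while preserving exactly its action on a hyperbolic cross of piecewise constant functions. The thinning gains the factor $k^{-1/2}$, and the preserved moments gain the factor $k^{-2s/d}$.

Preconditioners for operators of negative order have a long history. Condition numbers bounded independently of the mesh size have been obtained by multilevel methods \cite{blp,fuehrer} and from operators of the opposite order \cite{sw}, and linear complexity on locally refined meshes is achieved in \cite{fuehrer,svv}. F\"uhrer and Heuer \cite{fh} constructed optimal sparse preconditioners for the integer order $-2$. Sparse approximate inverses with near-neighbour patterns are widely used for integral equations \cite{cdg,chen}. In a different format, Faustmann, Melenk and Praetorius \cite{fmp} proved that the inverse of the single layer matrix is approximated exponentially well by hierarchical matrices. Our decay estimates use iterated Caccioppoli inequalities, as in that work and in \cite{bh}.

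The closest earlier results on the algebraic side concern spectral sparsification. Batson, Spielman and Srivastava \cite{bss} showed that every graph Laplacian can be approximated with $kN$ entries and relative error $Ck^{-1/2}$. This order cannot be improved for general graphs \cite{st}. Sparsifiers for geometric kernels are studied in \cite{acss,quanrud}, and sampling of the fractional Laplacian kernel is used in \cite{zgd}. Applied to a discrete $H^s$ seminorm, the theorem of \cite{bss} already yields some sparse matrix with a bounded condition number. It does not apply directly to $\mV^{-1}$, whose entries have no known sign, and its rate is slower than \eqref{eq:intro-main}. Our thinning step follows the partial colouring method of Reis and Rothvoss \cite{rr} and of Lau, Wang and Zhou \cite{lwz}, who also allow linear constraints. We are not aware of earlier matching upper and lower bounds for \eqref{eq:intro-eps}.

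Some limitations should be stated at the outset. The meshes are quasi-uniform, and we count the total number of entries rather than the number in each row. The matrix $\mB$ is obtained from the entries of $\mV^{-1}$ by an extremal argument. Thus, we determine what a sparse preconditioner can achieve, but we do not provide a fast way to assemble the best one.

Section \ref{sec:prelim} fixes the notation and defines the class of matrices. In section \ref{sec:sparsify} we sparsify a single block under linear constraints. The upper and lower bounds for the class are proved in sections \ref{sec:upper} and \ref{sec:lower}. In section \ref{sec:applications} we verify that the two inverses above belong to the class.

\section{Preliminaries}
\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm, the $L^2$ norm and the induced operator norms. A set as subscript indicates restriction to that set. The Frobenius, or Hilbert--Schmidt, norm is $\norm{\cdot}_F$, the vector of ones is $\one$, and $B(z,\rho)$ is an open ball. The positive constants $c$ and $C$ may change between occurrences. They depend on the dimensions, on $s$ and on the constants in the stated assumptions, but on nothing else.

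For a symmetric positive definite $N\times N$ matrix $\mA$, set
\[
\varepsilon_k(\mA)=\inf\left\{\big\Vert\mA^{-\frac12}(\mA-\mB)\mA^{-\frac12}\big\Vert\,:\,\nnz(\mB)\leq kN\right\}.
\]
This agrees with \eqref{eq:intro-eps} when $\mA=\mV^{-1}$, and it is unchanged by a symmetric diagonal scaling of $\mA$. If $\mB$ is symmetric positive definite, $\kappa(\mB\mA^{-1})$ denotes the ratio of the extreme eigenvalues.

The singular values $a_j$ of operators between Hilbert spaces satisfy
\[
a_{i+j-1}(S+T)\leq a_i(S)+a_j(T),\qquad a_{i+j-1}(ST)\leq a_i(S)a_j(T).
\]
Hence, a product of $n$ operators with $a_j\leq Cj^{-1/n}$ has $a_j\leq Cj^{-1}$, and so has a bounded Hilbert--Schmidt norm. If $D\subset\reals^n$ is a ball of radius $\rho$, and $H^1(D)$ is normed by $(\norm{v}^2+\rho^2\norm{\nabla v}^2)^{1/2}$, then the embedding into $L^2(D)$ has $a_j\leq Cj^{-1/n}$.

\subsection{Regular point sets}
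Fix $s\in(0,1)$ and $d\geq1$. Until section \ref{sec:applications}, lengths are measured in mesh widths. The unknowns are indexed by a set $X\subset\reals^n$ of $N\geq2$ points, with mutual distances at least $1$ and diameter $L$. We assume that
\begin{equation}
\label{eq:regular}
c\rho^d\leq\#\big(X\cap B(x,\rho)\big)\leq C\rho^d,\qquad x\in X,\quad 1\leq\rho\leq L.
\end{equation}
Then $cL^d\leq N\leq CL^d$, and the upper bound in \eqref{eq:regular} extends to all $\rho\geq1$. For $Y\subset X$ we define
\[
|u|_{s,Y}^2=\sum_{x,y\in Y,\ x\neq y}\frac{(u_x-u_y)^2}{|x-y|^{d+2s}},\qquad |u|_s=|u|_{s,X}.
\]
If $Y$ has diameter at most $C\ell$ and contains at least $c\ell^d$ points, then
\begin{equation}
\label{eq:poincare}
\min_{\gamma\in\reals}\norm{u-\gamma\one}_Y^2=\frac{1}{2\#Y}\sum_{x,y\in Y}(u_x-u_y)^2\leq C\ell^{2s}|u|_{s,Y}^2.
\end{equation}

A \emph{box} of side $\ell\in\{1,2,4,\ldots\}$ is a nonempty intersection $I$ of $X$ with a half-open dyadic cube of that side. By $\lambda I$ we mean the points of $X$ in the concentric cube of side $\lambda\ell$. Let $\ell\leq L$. Then $3I$ contains at least $c\ell^d$ points, and a point belongs to at most $3^n$ such sets. It follows that there are at most $CN\ell^{-d}$ boxes of side $\ell$, and that each contains at most $C(\ell/\beta)^d$ boxes of side $\beta\leq\ell$.

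Let $\mP_\beta$ be the orthogonal projection of $\reals^I$ onto the vectors that are constant on each box $Q\subset I$ of side $\beta$. Applying \eqref{eq:poincare} to the sets $3Q\subset3I$ and summing, we get
\begin{equation}
\label{eq:jackson}
\norm{u-\mP_\beta u}_I\leq C\beta^s|u|_{s,3I}.
\end{equation}

\subsection{A class of matrices}
Let $\mA\in\reals^{X\times X}$ be symmetric positive definite. It plays the role of the inverse of the operator of negative order. The first condition on $\mA$ is a decay estimate in the mean square,
\begin{equation}
\label{A1}\tag{A1}
\sum_{x\in X\cap B(z,\ell)}\ \sum_{y\,:\,|x-y|\geq\ell}\mA_{xy}^2\leq C\ell^{-4s},\qquad z\in X,\quad\ell\geq1.
\end{equation}
It follows from the pointwise bound $|\mA_{xy}|\leq C|x-y|^{-d-2s}$, but is weak enough to be verified near the edges and corners of a polyhedron. The second condition is ellipticity,
\begin{equation}
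\label{A2}\tag{A2}
|u|_s^2\leq C\,u^T\mA u,\qquad u\in\reals^X.
\end{equation}
The third is needed only for the lower bounds. It asks for a vector $\chi\in[0,1]^X$, equal to $1$ on $X\cap B(z_0,c_0L)$ for some $z_0\in X$ and a constant $c_0>0$, such that
\begin{equation}
\label{A3}\tag{A3}
\norm{\mA}\leq C,\qquad \chi^T\mA\chi\leq CNL^{-2s}.
\end{equation}

For $1\leq\rho\leq L$, the set $X$ is covered by $CN\rho^{-d}$ balls of radius $\rho$ centred in $X$. Thus, \eqref{A1} and the Cauchy--Schwarz inequality give, for all $\rho\geq1$,
\begin{equation}
\label{eq:shells}
\sum_{|x-y|\geq\rho}\mA_{xy}^2\leq CN\rho^{-d-4s},\qquad
\sum_{\rho\leq|x-y|<2\rho}|\mA_{xy}|\leq CN\rho^{-2s}.
\end{equation}

\section{Sparsification under linear constraints}
\label{sec:sparsify}
In this section we show that a matrix can be thinned out while a given set of linear functionals is preserved. The number of functionals may be proportional to the number of entries kept. The lemma below is a special case of the partial colouring principle in \cite{rr,lwz}. We include a short variational proof, based on the resolvent potential used in \cite{bss,alo,lwz}.

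\begin{lemma}
\label{lem:colouring}
Let $\mM$ be a real matrix with $\nu$ rows and columns in total and with $\mu\geq1$ nonzero entries $w_e$. Suppose that its absolute row and column sums are at most $r$. For $z\in\reals^\mu$, let $\mM[z]$ be the matrix with the entries $z_ew_e$. If $H\subset\reals^\mu$ is a subspace of codimension at most $\mu/4$, there is a $z\in H\cap[-1,1]^\mu$ with at least $\mu/4$ coordinates equal to $\pm1$ and
\[
\norm{\mM[z]}\leq67\,r\sqrt{\nu/\mu}.
\]
\end{lemma}
\begin{proof}
We may take $r=1$. Put $\delta=\sqrt{\nu/\mu}$, and let
\[
\mS(z)=\begin{pmatrix}0&\mM[z]\\ \mM[z]^T&0\end{pmatrix},
\]
whose largest eigenvalue is $\norm{\mM[z]}$. Consider
\[
F(z,t)=\frac{65\delta}{\mu}\norm{z}^2-t-\frac1\mu\tr\big(t\,\Id-\mS(z)\big)^{-1},\qquad z\in H\cap[-1,1]^\mu,\quad t>\norm{\mM[z]}.
\]
The superlevel sets of $F$ are compact, so there is a maximizer $(z,t)$. Since $F(z,t)\geq F(0,\delta)=-2\delta$, we have $\norm{\mM[z]}<t\leq67\delta$.

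It remains to count the coordinates equal to $\pm1$. Set $\mW=(t\,\Id-\mS(z))^{-1}$. The condition $\partial_tF=0$ reads $\tr\mW^2=\mu$, and therefore $\tr\mW\leq\sqrt{\nu\mu}=\mu\delta$. The second derivative of $F(\cdot,t)$ in a direction $y$ is
\[
\frac2\mu\big(65\delta\norm{y}^2-q(y)\big),\qquad q(y)=\big\Vert\mW\mS(y)\mW^{\frac12}\big\Vert_F^2.
\]
Suppose that the entry $e$ occupies the positions $(i,j)$ and $(j,i)$ of $\mS$. The corresponding diagonal element of the positive semi-definite form $q$ is $w_e^2$ times the trace of a product of two positive semi-definite $2\times2$ matrices. Bounding this by the product of the traces, we find
\[
q_{ee}\leq w_e^2\big((\mW^2)_{ii}+(\mW^2)_{jj}\big)\big(\mW_{ii}+\mW_{jj}\big).
\]
By the Cauchy--Schwarz inequality and the bound on the row and column sums,
\[
\sum_e\sqrt{q_{ee}}\leq\big(\tr\mW^2\,\tr\mW\big)^{\frac12}\leq\mu\sqrt\delta.
\]
Hence $q_{ee}>16\delta$ for at most $\mu/4$ indices.

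Assume that $|z_e|=1$ for fewer than $\mu/4$ indices. The vectors of $H$ that vanish at both kinds of indices then form a space of dimension at least $\mu/4$. The trace of $q$ on this space is at most $16\delta\mu$, so it contains a unit vector $y$ with $q(y)\leq64\delta$. We can move from $z$ in both directions $\pm y$, and the second derivative is positive. This contradicts maximality.
\end{proof}

Iterating the lemma gives the estimate that we need. Without the constraints, bounds of this form go back to the random sampling of \cite{am}.

\begin{theorem}
\label{thm:sparsify}
Let $\mM$ be a real matrix with at most $p$ rows and at most $p$ columns, and let $m\geq p$. Let $\mathcal Z$ be a subspace of codimension at most $m$ in the space of matrices of the same size. Then there is a matrix $\widetilde\mM$ with
\[
\mM-\widetilde\mM\in\mathcal Z,\qquad\nnz(\widetilde\mM)\leq20m,\qquad
\Vert\mM-\widetilde\mM\Vert\leq C\sqrt{p/m}\,\norm{\mM}_F,
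\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Assume that $\mM\neq0$. We first even out the rows and columns. If row $x$ has Euclidean norm $\rho_x$, let $n_x=\max(1,\lceil p\rho_x^2/\norm{\mM}_F^2\rceil)$, so that $\sum_xn_x\leq2p$. Let $\mU$ be the isometry that replaces each coordinate $u_x$ by $n_x$ copies of $u_x/\sqrt{n_x}$. Define $\mU'$ in the same way from the columns, and put $\mM_0=\mU\mM\mU'^T$.

Each row and column of $\mM_0$ has at most $2p$ entries and Euclidean norm at most $\norm{\mM}_F/\sqrt p$. Its absolute sum is therefore at most $r=\sqrt2\norm{\mM}_F$. The total number of rows and columns is $\nu\leq4p$.

Suppose that $\mM_i$ has been constructed and has $\mu_i\geq4(m+\nu)$ nonzero entries $w_e$. Let $H$ consist of those $z$ for which $\mU^T\mM_i[z]\mU'\in\mathcal Z$ and the sum of $z_e|w_e|$ over each row and each column vanishes. Its codimension is at most $m+\nu$, so Lemma \ref{lem:colouring} provides a vector $z$. After a change of sign, at least $\mu_i/8$ of its coordinates equal $-1$. Set $\mM_{i+1}=\mM_i+\mM_i[z]$. Since $1+z_e\geq0$, the absolute row and column sums are unchanged, and
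\[
\mu_{i+1}\leq\tfrac78\mu_i,\qquad\norm{\mM_{i+1}-\mM_i}\leq67\,r\sqrt{\nu/\mu_i}.
\]

The process ends with a matrix $\mM_*$ that has fewer than $4(m+\nu)\leq20m$ nonzero entries. Summing a geometric series gives $\norm{\mM_0-\mM_*}\leq Cr\sqrt{p/m}$. Now take $\widetilde\mM=\mU^T\mM_*\mU'$. We have $\mU^T\mM_0\mU'=\mM$, and $\nnz(\widetilde\mM)\leq\nnz(\mM_*)$ because every row of $\mU$ and $\mU'$ has one nonzero entry.
\end{proof}

\section{Construction of the sparse preconditioner}
\label{sec:upper}
Throughout this section $\mA$ satisfies \eqref{A1}. We use the block partition familiar from multipole methods. Two boxes of the same side are \emph{adjacent} if the closures of their cubes intersect. A pair $\{I,J\}$ of boxes of side $\ell$ is \emph{admissible} if $I$ and $J$ are not adjacent, but their parents are. The points of $I$ and $J$ are then at distance at least $\ell$, so $\ell\leq L$. Moreover, $\omega=9I$ contains $3I\cup3J$. For each fixed $\ell$ there are at most $CN\ell^{-d}$ admissible pairs, and bounded overlap gives
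\begin{equation}
\label{eq:overlap}
\sum_{\{I,J\}}|u|_{s,\omega}^2\leq C|u|_s^2.
\end{equation}

Fix an admissible pair of side $\ell$, and let $\mM$ be the $I\times J$ block of $\mA$. By \eqref{A1},
\begin{equation}
\label{eq:block}
\norm{\mM}_F\leq C\ell^{-2s}.
\end{equation}
To any $\mE\in\reals^{I\times J}$ we associate the form
\[
\E_{\mE}(u,v)=\sum_{x\in I,\,y\in J}\mE_{xy}(u_x-u_y)(v_x-v_y).
\]
If $g_x$ denotes the sum of row $x\in I$ or of column $x\in J$ of $\mE$, then
\begin{equation}
\label{eq:expand}
\E_{\mE}(u,v)=\sum_{x\in I\cup J}g_xu_xv_x-u_I^T\mE v_J-v_I^T\mE u_J.
\end{equation}

We approximate $\mM$ in two ways. The first one is responsible for the exponent in \eqref{eq:intro-main}.

\begin{lemma}
\label{lem:middle}
For every $q\geq1$ there is an $\widetilde\mM\in\reals^{I\times J}$ with $\nnz(\widetilde\mM)\leq Cq\ell^d$ and
\[
|\E_{\mM-\widetilde\mM}(u,v)|\leq C\ell^{-\frac s2}q^{-\frac12-\frac{3s}{2d}}|u|_{s,\omega}|v|_{s,\omega}.
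\]
\end{lemma}
\begin{proof}
If $q\geq\ell^d$ we take $\widetilde\mM=\mM$. Otherwise, choose dyadic numbers $1\leq\alpha\leq\beta\leq\ell$ such that
\[
\beta\leq\ell q^{-1/d}<2\beta,\qquad\alpha\leq\sqrt\beta<2\alpha.
\]
On $\mE=\mM-\widetilde\mM$ we impose the conditions
\begin{equation}
\label{eq:cross}
\mE\mP_\beta=0,\qquad\mP_\beta\mE=0,\qquad\mP_\alpha\mE\mP_\alpha=0,
\end{equation}
where the projections act on $\reals^I$ or $\reals^J$ as appropriate. The number of scalar conditions is at most
\[
C\ell^d(\ell/\beta)^d+C(\ell/\alpha)^{2d}\leq Cq\ell^d.
\]
By Theorem \ref{thm:sparsify} and \eqref{eq:block}, we can satisfy \eqref{eq:cross} with $\nnz(\widetilde\mM)\leq Cq\ell^d$ and $\norm{\mE}\leq Cq^{-1/2}\ell^{-2s}$.

The row and column sums of $\mE$ vanish, so by \eqref{eq:expand} it suffices to bound $u_I^T\mE v_J$. Write
\[
u_I-\mP_\beta u_I=u_1+u_2,\qquad u_1=u_I-\mP_\alpha u_I,\qquad u_2=(\mP_\alpha-\mP_\beta)u_I,
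\]
and split $v_J$ likewise. From \eqref{eq:cross},
\[
u_I^T\mE v_J=u_1^T\mE(v_1+v_2)+u_2^T\mE v_1.
\]
By \eqref{eq:jackson}, $\norm{u_1}\leq C\alpha^s|u|_{s,\omega}$ and $\norm{u_2}\leq\norm{u_1+u_2}\leq C\beta^s|u|_{s,\omega}$, and the same holds for $v$. Therefore
\[
|u_I^T\mE v_J|\leq Cq^{-\frac12}\ell^{-2s}(\alpha\beta)^s|u|_{s,\omega}|v|_{s,\omega}.
\]
The result follows since $\alpha\beta\leq(\ell q^{-1/d})^{3/2}$.
\end{proof}

The budget in Lemma \ref{lem:middle} is at least one entry per row on each scale. Used on all scales, this would cost of the order $N\log N$ entries. For the largest blocks we therefore use only a small fraction of the rows and columns.

\begin{lemma}
\label{lem:far}
Let $\theta=sd/(8d+4s)$. There is an $\widetilde\mM\in\reals^{I\times J}$ with $\nnz(\widetilde\mM)\leq C\ell^{d-2\theta}$ and
\[
|\E_{\mM-\widetilde\mM}(u,v)|\leq C\ell^{-\theta}|u|_{s,\omega}|v|_{s,\omega}.
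\]
\end{lemma}
\begin{proof}
Let $\beta$ be dyadic with $\beta\leq\ell^{s/(2d+s)}<2\beta$, and let $g_x$, $x\in I\cup J$, be the row and column sums of $\mM$. By \eqref{eq:block}, $\sum_xg_x^2\leq C\ell^{d-4s}$. Call $x$ \emph{heavy} if $|g_x|>\beta^{d/2}\ell^{-2s}$. There are at most $C(\ell/\beta)^d$ heavy points.

We partition $I$ and $J$ into clusters. Each heavy point is a cluster, and the remaining points in a box of side $\beta$ form one cluster. The number of clusters is at most $p=C(\ell/\beta)^d$. Choose a point $x_Y$ in each cluster $Y$, and let $\tilde u$ be the vector on $I\cup J$ that equals $u_{x_Y}$ on $Y$. Since distinct $x\in Y$ give distinct pairs $(x,x_Y)$, all at distance at most $C\beta$,
\[
\norm{u-\tilde u}_{I\cup J}\leq C\beta^{\frac d2+s}|u|_{s,\omega}.
\]
All forms below vanish on constants. By \eqref{eq:poincare} and $\beta^{d/2+s}\leq\ell^s$, we may thus assume that
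\[
\norm{u}_{I\cup J}+\norm{\tilde u}_{I\cup J}\leq C\ell^s|u|_{s,\omega},
\]
and likewise for $v$. At the heavy points $\tilde u_x\tilde v_x=u_xv_x$. Hence, \eqref{eq:expand} and \eqref{eq:block} give
\begin{equation}
\label{eq:far1}
|\E_{\mM}(u,v)-\E_{\mM}(\tilde u,\tilde v)|\leq C\beta^{d+s}\ell^{-s}|u|_{s,\omega}|v|_{s,\omega}\leq C\beta^{-d}|u|_{s,\omega}|v|_{s,\omega}.
\end{equation}

Let the columns of $\mU_I$ and $\mU_J$ be the normalized indicator vectors of the clusters in $I$ and $J$. The matrix $\mM'=\mU_I^T\mM\mU_J$ has at most $p$ rows and columns, and $\norm{\mM'}_F\leq\norm{\mM}_F$. We apply Theorem \ref{thm:sparsify} to it with $m=2\beta^{d/2}p$. As constraints we require that $\mE=\mU_I(\mM'-\widetilde\mM')\mU_J^T$ has zero row and column sums, which amounts to at most $2p$ conditions. This yields
\[
\nnz(\widetilde\mM')\leq C\ell^d\beta^{-\frac d2},\qquad\norm{\mE}\leq C\beta^{-\frac d4}\ell^{-2s}.
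\]
Define $\widetilde\mM$ to have the entry $(\#Y\,\#Y')^{1/2}\,\widetilde\mM'_{YY'}$ in position $(x_Y,x_{Y'})$, and zeros elsewhere. Since $\tilde u$ and $\tilde v$ are constant on the clusters, $\E_{\mM}(\tilde u,\tilde v)-\E_{\widetilde\mM}(u,v)=\E_{\mE}(\tilde u,\tilde v)$. By \eqref{eq:expand},
\begin{equation}
\label{eq:far2}
|\E_{\mE}(\tilde u,\tilde v)|\leq2\norm{\mE}\norm{\tilde u}\norm{\tilde v}\leq C\beta^{-\frac d4}|u|_{s,\omega}|v|_{s,\omega}.
\end{equation}
As $\beta^{-d/4}\leq C\ell^{-\theta}$, the lemma follows from \eqref{eq:far1} and \eqref{eq:far2}.
\end{proof}

We can now put the blocks together.

\begin{theorem}
\label{thm:upper}
Let $\mA$ satisfy \eqref{A1}. There is a constant $k_0$ such that for every $k\geq k_0$ there is a symmetric matrix $\mB$ with $\nnz(\mB)\leq kN$ and
\begin{equation}
\label{eq:upper}
|u^T(\mA-\mB)v|\leq Ck^{-\frac12-\frac{2s}d}|u|_s|v|_s,\qquad u,v\in\reals^X.
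\end{equation}
If also \eqref{A2} holds, then $\varepsilon_k(\mA)\leq Ck^{-1/2-2s/d}$ for all $k\geq1$.
\end{theorem}
\begin{proof}
Let $R\geq1$ be dyadic, and put $\varepsilon=R^{-d/2-2s}$. If $x\neq y$ lie in adjacent boxes of side $R$, we set $\mB_{xy}=\mA_{xy}$. This accounts for at most $CR^dN$ entries. Every other pair of distinct points belongs to exactly one admissible pair of some side $\ell\geq R$. There we replace the block $\mM$ and its transpose by $\widetilde\mM$ and its transpose. For $\ell\leq\varepsilon^{-1/\theta}$ we take $\widetilde\mM$ from Lemma \ref{lem:middle}, with
\[
q=q_\ell=1+R^d(R/\ell)^{s/8},
\]
and for larger $\ell$ we take it from Lemma \ref{lem:far}. Finally, we choose the diagonal so that $\mB\one=\mA\one$. Summing over dyadic $\ell$,
\[
\nnz(\mB)\leq CN\Big(R^d+\sum_{R\leq\ell\leq\varepsilon^{-1/\theta}}q_\ell+\sum_{\ell\geq1}\ell^{-2\theta}\Big)
\leq CN\big(R^d+\log(1/\varepsilon)\big)\leq k_0R^dN.
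\]

Since $\mA-\mB$ is symmetric and annihilates $\one$,
\[
u^T(\mA-\mB)v=-\sum_{\ell\geq R}\ \sum_{\{I,J\}}\E_{\mM-\widetilde\mM}(u,v).
\]
We have $\frac12+\frac{3s}{2d}\leq2$, and so the factor in Lemma \ref{lem:middle} satisfies
\[
\ell^{-\frac s2}q_\ell^{-\frac12-\frac{3s}{2d}}\leq\ell^{-\frac s2}R^{-\frac d2-\frac{3s}2}(\ell/R)^{\frac s4}=\varepsilon\,(R/\ell)^{\frac s4}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:overlap}, applied on each scale, now give
\[
|u^T(\mA-\mB)v|\leq C\Big(\varepsilon\sum_{\ell\geq R}(R/\ell)^{\frac s4}+\sum_{\ell>\varepsilon^{-1/\theta}}\ell^{-\theta}\Big)|u|_s|v|_s\leq C\varepsilon|u|_s|v|_s.
\]
Choosing the largest dyadic $R$ with $k_0R^d\leq k$ proves \eqref{eq:upper}. The last assertion follows from \eqref{A2} when $k\geq k_0$, and from the choice $\mB=0$ when $k<k_0$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}
In this section $\mA$ satisfies \eqref{A1}--\eqref{A3}. No lower bound on individual entries has been assumed. We will see that ellipticity forces a sufficient number of them to be large. For a symmetric matrix $\mB$, define
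\[
\Psi_{\mB}(\xi)=\sum_{x,y}\mB_{xy}\chi_x\chi_y\cos\big(\xi\cdot(x-y)\big),\qquad
\overline\Psi_{\mB}(\ell)=\sum_{x,y}\mB_{xy}\chi_x\chi_ye^{-|x-y|^2/\ell^2}.
\]
The first quantity is $u^T\mB u+v^T\mB v$, with $u_x=\chi_x\cos(\xi\cdot x)$ and $v_x=\chi_x\sin(\xi\cdot x)$. The second is the mean of the first over a centred Gaussian vector $\xi\in\reals^n$ with covariance $2\ell^{-2}\Id$. Both are therefore monotone in $\mB$.

\begin{lemma}
\label{lem:waves}
There is a constant $c_1>0$ such that, for $\xi\in\reals^n$ and $1\leq\ell\leq cL$,
\[
\Psi_{\mA}(\xi)\leq CN\big(L^{-2s}+|\xi|^{2s}\big),\qquad\overline\Psi_{\mA}(\ell)\geq c_1N\ell^{-2s}.
\]
\end{lemma}
\begin{proof}
We have
\[
\Psi_{\mA}(\xi)\leq\chi^T\mA\chi+2\sum_{x\neq y}|\mA_{xy}|\min\big(1,|\xi|^2|x-y|^2\big).
\]
The first estimate follows from \eqref{A3} and from \eqref{eq:shells}, summed over dyadic $\rho$.

Let $Y=X\cap B(z_0,c_0L)$. Applying \eqref{A2} to $u$ and $v$ above and taking the mean, we obtain
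\[
\overline\Psi_{\mA}(\ell)\geq c\sum_{x,y\in Y,\ x\neq y}\frac{1-e^{-|x-y|^2/\ell^2}}{|x-y|^{d+2s}}.
\]
By \eqref{eq:regular}, there is a constant $C_1$ such that each $x$ has at least $\ell^d$ points $y$ with $\ell\leq|x-y|<C_1\ell$, provided $C_1\ell\leq L$. If $\ell\leq cL$, all these points lie in $Y$ for each of the at least $cN$ points $x\in X\cap B(z_0,c_0L/2)$. This proves the second estimate.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\mA$ satisfy \eqref{A1}--\eqref{A3}, and let $1\leq k\leq cN$. Then every matrix $\mB$ with $\nnz(\mB)\leq kN$ satisfies
\[
N^{-\frac12}\norm{\mA-\mB}_F\geq c\,k^{-\frac12-\frac{2s}d}.
\]
In particular, $\varepsilon_k(\mA)\geq ck^{-1/2-2s/d}$.
\end{theorem}
\begin{proof}
Let $1\leq\ell\leq cL$, with $c$ so small that $\chi^T\mA\chi\leq\frac12c_1N\ell^{-2s}$. Subtracting this from the second estimate of Lemma \ref{lem:waves} gives
\[
\sum_{x\neq y}|\mA_{xy}|\min\big(1,|x-y|^2/\ell^2\big)\geq\tfrac12c_1N\ell^{-2s}.
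\]
For $\Lambda\geq1$, let $\Sigma$ be the set of pairs with $\ell/\Lambda\leq|x-y|\leq\Lambda\ell$. By \eqref{eq:shells}, the pairs outside $\Sigma$ contribute at most $C(\Lambda^{2s-2}+\Lambda^{-2s})N\ell^{-2s}$ to the sum. We can therefore fix a constant $\Lambda$ such that, whenever $\Lambda\leq\ell\leq cL$,
\[
\sum_\Sigma|\mA_{xy}|\geq\tfrac14c_1N\ell^{-2s},\qquad\sum_\Sigma\mA_{xy}^2\leq CN\ell^{-d-4s},\qquad\#\Sigma\leq CN\ell^d.
\]

By the Cauchy--Schwarz inequality, the positions where $\mB$ is nonzero contribute at most $C(k\ell^{-d})^{1/2}N\ell^{-2s}$ to the first of these sums. Take $\ell^d=C_2k$, with $C_2\geq\Lambda^d$ so large that this is at most $\frac18c_1N\ell^{-2s}$. The requirement $\ell\leq cL$ holds because $k\leq cN$. On the remaining positions of $\Sigma$ the matrices $\mA-\mB$ and $\mA$ agree, whence
\[
\norm{\mA-\mB}_F^2\geq\frac{(\frac18c_1N\ell^{-2s})^2}{\#\Sigma}\geq cN\ell^{-d-4s}.
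\]
This is the first assertion. The second follows from \eqref{A3}, since
\[
N^{-\frac12}\norm{\mA-\mB}_F\leq\norm{\mA-\mB}\leq\norm{\mA}\,\big\Vert\mA^{-\frac12}(\mA-\mB)\mA^{-\frac12}\big\Vert.\qedhere
\]
\end{proof}

Thus, the best errors in the energy norm and in the normalized Frobenius norm have the same order. In the Frobenius norm this order is attained by discarding all long-range entries, as \eqref{eq:shells} shows. In the energy norm no matrix of short range can attain it.

\begin{theorem}
\label{thm:local}
Let $\mA$ satisfy \eqref{A1}--\eqref{A3}, and let $R\geq1$. If $\mB$ is symmetric positive definite and $\mB_{xy}=0$ for $|x-y|>R$, then
\[
\kappa(\mB\mA^{-1})\geq c\,(L/R)^{2s(1-s)}.
\]
\end{theorem}
\begin{proof}
We may assume that $R/L$ is smaller than a fixed constant, and that $\mA\leq\mB\leq\kappa\mA$. Set $\ell=R^{1-s}L^s$, so that $R\leq\ell\leq cL$. Let $\psi$ be a smooth, even and compactly supported function that equals $1$ on the unit ball, and put
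\[
\varphi(z)=(\ell/R)^2\big(1-e^{-R^2|z|^2/\ell^2}\big)\psi(z).
\]
The derivatives of $\varphi$ are bounded independently of $R$ and $\ell$. Hence $\varphi(z)=\int\hat\varphi(\zeta)\cos(\zeta\cdot z)\,\mathrm{d}\zeta$, where $\int|\hat\varphi(\zeta)|(1+|\zeta|^2)\,\mathrm{d}\zeta\leq C$. Since $\mB$ has range $R$,
\[
\overline\Psi_{\mB}(\ell)=\Psi_{\mB}(0)-(R/\ell)^2\int\hat\varphi(\zeta)\Psi_{\mB}(\zeta/R)\,\mathrm{d}\zeta.
\]
Now $0\leq\Psi_{\mB}\leq\kappa\Psi_{\mA}$, so Lemma \ref{lem:waves} gives
\[
c_1N\ell^{-2s}\leq\overline\Psi_{\mB}(\ell)\leq C\kappa N\big(L^{-2s}+R^{2-2s}\ell^{-2}\big)=2C\kappa NL^{-2s}.
\]
Thus $\kappa\geq c(L/\ell)^{2s}$, which is the assertion.
\end{proof}

\section{Discrete operators of negative order}
\label{sec:applications}
We now return to physical units. Let $\Gamma$ be either the closure of a bounded polyhedral Lipschitz domain in $\reals^d$, or the connected boundary of such a domain in $\reals^{d+1}$. Consider a conforming, shape-regular and quasi-uniform triangulation of $\Gamma$, with $N\geq2$ simplices $T$, centroids $x_T$ and largest diameter $h$. From now on, constants may depend on $\Gamma$ and on the mesh regularity.

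Let $S_h$ be the space of piecewise constants, $\Pi$ the $L^2$ projection onto it, and $1_T$ the indicator function of $T$. The union of the elements with centroid in $B(z,\rho)$ is denoted by $D(z,\rho)$. The centroids, divided by their least mutual distance, form a set $X$ that satisfies \eqref{eq:regular}, with $L$ comparable to $h^{-1}$.

To a symmetric positive definite operator $H_h$ on $S_h$ we associate the matrix
\[
\mA_{TT'}=h^{2s-d}(H_h1_T,1_{T'}).
\]
Up to a diagonal scaling, this is the inverse of the matrix $\mV_{TT'}=(H_h^{-1}1_T,1_{T'})$. Conditions \eqref{A1}--\eqref{A3} are implied by the following ones, in which $C_0$ is a sufficiently large constant:
\begin{gather}
\label{H1}\tag{H1}
\norm{1_{D(z,\ell)}H_h\big(1-1_{D(z,2\ell)}\big)}_F\leq C\ell^{-2s},\qquad z\in\Gamma,\quad\ell\geq C_0h,\\
\label{H2}\tag{H2}
h^{2d}\sum_{T\neq T'}\frac{(u_T-u_{T'})^2}{|x_T-x_{T'}|^{d+2s}}\leq C(H_hu,u),\qquad u\in S_h,\\
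\label{H3}\tag{H3}
\norm{H_h}\leq Ch^{-2s},\qquad(H_h\chi,\chi)\leq C.
\end{gather}
Here $\chi\in S_h$ takes values in $[0,1]$, and equals $1$ on $D(z_0,c)$ for some centroid $z_0$. The last two conditions are rescaled versions of \eqref{A2} and \eqref{A3}. To obtain \eqref{A1}, cover a ball of radius $\ell$ by a bounded number of balls of radius $\ell/3$ and apply \eqref{H1} to each. If $\ell<3C_0h$, only a bounded number of rows is involved, and the bound on $\norm{H_h}$ suffices.

\subsection{The fractional Laplacian}
Let $\Gamma=\overline\Omega\subset\reals^d$, and let $V_h$ be the lowest order Raviart--Thomas space. As in \cite{baerland}, define $\nabla_h:S_h\to V_h$ and $A_h:S_h\to S_h$ by
\begin{equation}
\label{eq:grad}
(\nabla_hu,\tau)=-(u,\dv\tau)\quad\text{for }\tau\in V_h,\qquad A_h=\nabla_h^*\nabla_h=-\dv\nabla_h.
\end{equation}
The inverse inequality gives $\norm{\nabla_h}\leq Ch^{-1}$. With $G_t=(\Id+t^2A_h)^{-1}$, the spectral theorem yields
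\begin{equation}
\label{eq:balakrishnan}
A_h^s=\frac{2\sin\pi s}{\pi}\int_0^\infty t^{-2s-1}(\Id-G_t)\,\mathrm{d}t.
\end{equation}

Let $\tilde u\in H_0^1(\Omega)$ be the continuous piecewise linear function obtained by averaging $u\in S_h$ at the interior vertices. We extend it by zero to $\reals^d$. Testing \eqref{eq:grad} with the basis function of a facet bounds the jump of $u$ across that facet, or its value if the facet is on the boundary. The standard estimate of $u-\tilde u$ by these jumps (cf.\ \cite{kp}) then gives
\begin{equation}
\label{eq:oswald}
\norm{u-\tilde u}_T+h\norm{\nabla\tilde u}_T\leq Ch\norm{\nabla_hu}_{\omega_T},
\end{equation}
where $\omega_T$ is the union of the elements touching $T$.

\begin{lemma}
\label{lem:resolvent}
For $z\in\Gamma$, $\ell\geq C_0h$ and $t>0$,
\[
\norm{1_{D(z,\ell)}G_t\big(1-1_{D(z,2\ell)}\big)}_F\leq C\min(1,t^2/\ell^2).
\]
\end{lemma}
\begin{proof}
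Put $\rho_i=\ell+i\ell/(d+2)$ and $D_i=D(z,\rho_i)$. For $i=0,\ldots,d+2$, let $\HH_i$ be the space of restrictions to $D_i$ of pairs $(u,\sigma)$ such that $u\in S_h$, $\sigma=\nabla_hu$, and $u=t^2\dv\sigma$ on $D_i$. We give it the norm
\[
\norm{(u,\sigma)}_i^2=\norm{u}_{D_i}^2+h^2\norm{\sigma}_{D_i}^2.
\]

We begin with a Caccioppoli inequality. Let $i\geq1$, and choose $0\leq\eta\leq1$ with $|\nabla\eta|\leq C/\ell$, equal to $1$ on $D_{i-1/2}$ and to $0$ on the elements outside $D_i$. Write $\eta_T=\eta(x_T)$. Let $\tau\in V_h$ be obtained by multiplying each degree of freedom of $\sigma$ by the value of $\eta^2$ at the centroid of its facet. Then $\tau$ vanishes outside $D_i$, and by scaling,
\[
\norm{\tau-\eta_T^2\sigma}_T+h\norm{\dv(\tau-\eta_T^2\sigma)}_T\leq C\frac h\ell\Big(\eta_T+\frac h\ell\Big)\norm{\sigma}_T.
\]
Inserting this in the identity $(\sigma,\tau)+(u,\dv\tau)=0$ gives
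\[
\sum_{T\subset D_i}\eta_T^2\big(\norm{\sigma}_T^2+t^{-2}\norm{u}_T^2\big)
\leq\frac C\ell\sum_{T\subset D_i}\Big(\eta_T+\frac h\ell\Big)\norm{\sigma}_T\big(\norm{u}_T+h\norm{\sigma}_T\big).
\]
By Young's inequality,
\begin{equation}
\label{eq:cacc-mixed}
\norm{\sigma}_{D_{i-1/2}}+t^{-1}\norm{u}_{D_{i-1/2}}\leq C\ell^{-1}\norm{(u,\sigma)}_i.
\end{equation}

It follows that the restriction map $\HH_i\to\HH_{i-1}$ has norm at most $C\min(1,(t+h)/\ell)$. We claim that it also has $a_j\leq Cj^{-1/d}$. To see this, split $(u,h\sigma)=(\tilde u,0)+(u-\tilde u,h\sigma)$ on $D_{i-1}$. By \eqref{eq:oswald} and \eqref{eq:cacc-mixed}, the first part factors boundedly through the scaled embedding of $H^1$ into $L^2$ on $B(z,\rho_{i-1}+h)$. The second part is a map of norm at most $Ch/\ell$ and rank at most $C(\ell/h)^d$. Both parts have $a_j\leq Cj^{-1/d}$, which proves the claim.

If $g\in S_h$ vanishes on $D(z,2\ell)$ and $u=G_tg$, then $(u,\nabla_hu)$ belongs to $\HH_{d+2}$ and has norm at most $C\norm{g}$. We pass to $\HH_0$ by $d+2$ restrictions, using the singular values for $d$ of them and the norm for the other two. The composition has Hilbert--Schmidt norm at most $C\min(1,(t+h)^2/\ell^2)$. Finally, since $u=t^2\dv\sigma$, the map $(u,\sigma)\mapsto u$ has norm at most $C\min(1,t^2/h^2)$ on $\HH_0$. The product of the two bounds is at most $C\min(1,t^2/\ell^2)$.
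\end{proof}

\begin{lemma}
\label{lem:fraclap}
For $0<s<1$, the operator $H_h=A_h^s$ satisfies \eqref{H1}--\eqref{H3}.
\end{lemma}
\begin{proof}
The identity in \eqref{eq:balakrishnan} does not contribute to \eqref{H1}, so this estimate follows by integrating Lemma \ref{lem:resolvent}.

For dyadic $\rho\geq ch$, define the seminorm $[u]_\rho$ by
\[
[u]_\rho^2=\rho^{-d}h^{2d}\sum_{|x_T-x_{T'}|\leq\rho}(u_T-u_{T'})^2.
\]
Clearly $[u]_\rho\leq C\norm{u}$. Moreover, by \eqref{eq:oswald},
\[
[u]_\rho^2\leq C\norm{u-\tilde u}^2+C\rho^{-d}\iint_{|x-y|\leq C\rho}|\tilde u(x)-\tilde u(y)|^2\,\mathrm{d}x\,\mathrm{d}y\leq C\rho^2(A_hu,u).
\]
We apply the first bound to $u-G_\rho u$ and the second to $G_\rho u$, and get $[u]_\rho^2\leq C((\Id-G_\rho)u,u)$. The left-hand side of \eqref{H2} is at most $C\sum_\rho\rho^{-2s}[u]_\rho^2$. By the spectral theorem this is at most $C(A_h^su,u)$.

The norm bound in \eqref{H3} follows from the inverse inequality. Fix $\varphi\in C_0^\infty(\Omega)$ with $0\leq\varphi\leq1$ that equals $1$ on a ball, and take $\chi=\Pi\varphi$. Then $\nabla_h\chi$ is the $L^2$ projection of $\nabla\varphi$ onto $V_h$, and so
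\[
(A_h^s\chi,\chi)\leq\norm{\chi}^{2-2s}\norm{\nabla_h\chi}^{2s}\leq C.
\]
This $\chi$ has the required form when $h$ is small. If $h$ is bounded below, we take $\chi=1$.
\end{proof}

\subsection{The single layer operator}
Now let $\Gamma$ be the connected boundary of a Lipschitz polyhedron in $\reals^{d+1}$, with $d\geq2$. We denote by $\N F$ the Newton potential of a volume density $F$, and by $\mathcal Sf$ that of a surface density $f$. The single layer operator is $Kf=(\mathcal Sf)|_\Gamma$, and its Galerkin discretization is $K_h=\Pi K|_{S_h}$.

We use the following known facts. The operator $K$ is bounded and elliptic from $H^{-1/2}(\Gamma)$ to $H^{1/2}(\Gamma)$, and
\[
\norm{f}\leq Ch^{-\frac12}\norm{f}_{H^{-1/2}},\qquad\norm{g-\Pi g}_{H^{-1/2}}\leq Ch^{\frac12}\norm{g}
\]
for $f\in S_h$ and $g\in L^2(\Gamma)$, cf.\ \cite{ss}. Furthermore, by Verchota's theorem \cite{verchota}, $K$ is an isomorphism from $L^2(\Gamma)$ to $H^1(\Gamma)$. These facts imply that
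\begin{equation}
\label{eq:stability}
\Vert K_h^{-1}\Vert\leq Ch^{-1},\qquad\Vert K_h^{-1}\Pi w\Vert\leq C\norm{w}_{H^1(\Gamma)}.
\end{equation}
The first bound follows from ellipticity and the inverse inequality. For the second, note that $f=K_h^{-1}\Pi w$ is the Galerkin approximation of $g=K^{-1}w$. Quasi-optimality then gives $\norm{f-\Pi g}\leq Ch^{-1/2}\norm{g-\Pi g}_{H^{-1/2}}\leq C\norm{g}$.

Next, let $F\in L^2(\reals^{d+1})$ be supported in $B(z,2\ell)$, where $z\in\Gamma$ and $\ell\leq\operatorname{diam}\Gamma$. Then
\begin{equation}
\label{eq:newton}
\norm{\N F}_{H^1(\Gamma)}\leq C\ell^{\frac12}\norm{F}.
\end{equation}
On $\Gamma\cap B(z,4\ell)$ this follows from the scaled trace inequality and the estimates $\Vert\nabla^j\N F\Vert_{B(z,8\ell)}\leq C\ell^{2-j}\norm{F}$ for $j=0,1,2$. On the rest of $\Gamma$ we integrate the pointwise bound $|\N F|+|\nabla\N F|\leq C\ell^{(d+1)/2}\norm{F}\,|x-z|^{-d}$.

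For $z\in\Gamma$, let $\HH(\rho)\subset L^2(B(z,\rho))$ be the space of restrictions of potentials $U=\mathcal Sf$ with $f\in S_h$ and $\int_TU=0$ for all elements $T\subset B(z,\rho)$. The first estimate of the next lemma is a variant of the Caccioppoli inequality in \cite{fmp}.

\begin{lemma}
\label{lem:interior}
Let $C_0h\leq\ell\leq\operatorname{diam}\Gamma$, $\delta=\ell/(2d+2)$, and $\frac32\ell\leq\rho\leq2\ell$. Every $U=\mathcal Sf$ in $\HH(\rho)$ satisfies
\[
\norm{\nabla U}_{B(z,\rho-\delta)}\leq C\ell^{-1}\norm{U}_{B(z,\rho)},\qquad
\norm{f}_{D(z,\ell)}\leq C\ell^{-\frac32}\norm{U}_{B(z,\rho)}.
\]
\end{lemma}
\begin{proof}
For any smooth, compactly supported $\eta$, testing the equation for $U$ with $\eta^2U$ gives
\begin{equation}
\label{eq:energy}
\norm{\nabla(\eta U)}^2=\norm{U\nabla\eta}^2+\int_\Gamma f\eta^2U.
\end{equation}
We first record some estimates on the balls $B_T=B(x_T,2h)$. For all $T$,
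\begin{equation}
\label{eq:local1}
h^{\frac32}\norm{f}_T\leq C\norm{U}_{B_T},\qquad h\norm{\nabla U}_{B_T}\leq C\norm{U}_{B(x_T,6h)}.
\end{equation}
For the first of these, use $\int_Tf\phi=-\int U\Delta\phi$ with a bump function $\phi$ supported in a ball $B(x_T,ch)$ that meets $\Gamma$ only in $T$. For the second, use \eqref{eq:energy} with a cutoff $\eta$ between $B_T$ and $B(x_T,3h)$. The boundary term is handled by the first estimate and the trace inequality $\norm{\eta U}_\Gamma\leq Ch^{1/2}\norm{\nabla(\eta U)}$. If $\int_TU=0$, the trace and Poincar\'e inequalities also give
\begin{equation}
\label{eq:local2}
h^{-1}\norm{U}_{B_T}+h^{-\frac12}\norm{U}_T\leq C\norm{\nabla U}_{B_T}.
\end{equation}

Now let $0\leq\eta\leq1$ equal $1$ on $B(z,\rho-\delta)$ and be supported in $B(z,\rho-\delta/2)$, with $|\nabla\eta|\leq C/\ell$. Put $\eta_T=\eta(x_T)$. On each element meeting the support of $\eta$, the function $f$ is constant and $U$ has mean zero. By \eqref{eq:local1} and \eqref{eq:local2},
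\begin{align*}
\Big|\int_Tf\eta^2U\Big|=\Big|\int_Tf(\eta^2-\eta_T^2)U\Big|
&\leq\frac C\ell\Big(\eta_T+\frac h\ell\Big)\norm{U}_{B_T}\norm{\nabla U}_{B_T}\\
&\leq\frac C\ell\norm{U}_{B_T}\Big(\norm{\eta\nabla U}_{B_T}+\ell^{-1}\norm{U}_{B(x_T,6h)}\Big).
\end{align*}
We sum over these elements and insert the result in \eqref{eq:energy}. Young's inequality then proves the first assertion. In particular, it controls $\nabla U$ on $B(z,4\ell/3)$.

For the second assertion, let $\eta$ equal $1$ on $B(z,\ell)$ and be supported in $B(z,5\ell/4)$, with $|\nabla^j\eta|\leq C\ell^{-j}$ for $j\leq2$. Let $\eta_h\in S_h$ have the values $\eta(x_T)$. Applying the Laplacian to $\eta U$ shows that
\[
\mathcal S(\eta f)=\eta U+\N F,\qquad F=2\nabla\eta\cdot\nabla U+U\Delta\eta.
\]
Since $\Pi(\eta_hU)=0$, it follows that
\[
\eta_hf=K_h^{-1}\Pi\Big(K\big((\eta_h-\eta)f\big)+(\eta-\eta_h)U+\N F\Big).
\]
We use the second bound in \eqref{eq:stability} for the first and last terms, and the first bound for the middle term. Together with \eqref{eq:newton}, this gives
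\[
\norm{\eta_hf}\leq C\Big(\norm{(\eta_h-\eta)f}_\Gamma+h^{-1}\norm{(\eta-\eta_h)U}_\Gamma+\ell^{\frac12}\norm{F}\Big).
\]
As $|\eta-\eta_h|\leq Ch/\ell$, the first two terms are at most $Ch^{1/2}\ell^{-1}\norm{\nabla U}_{B(z,4\ell/3)}$, by \eqref{eq:local1} and \eqref{eq:local2}. By the first assertion, all three terms are thus bounded by $C\ell^{-3/2}\norm{U}_{B(z,\rho)}$. Finally, $\eta_h=1$ on $D(z,\ell)$.
\end{proof}

\begin{lemma}
\label{lem:singlelayer}
The operator $H_h=K_h^{-1}$ satisfies \eqref{H1}--\eqref{H3} with $s=\frac12$.
\end{lemma}
\begin{proof}
Condition \eqref{H3} follows from \eqref{eq:stability}, with $\chi=1$. Let $u\in S_h$, $f=K_h^{-1}u$ and $U=\mathcal Sf$, so that $u_T$ is the mean of $U$ over $T$. For $x\in T$ and $y\in T'\neq T$ we have $|x-y|\leq C|x_T-x_{T'}|$. By Jensen's inequality, the left-hand side of \eqref{H2} is therefore at most
\[
C\norm{Kf}_{H^{1/2}}^2\leq C(Kf,f)=C(K_h^{-1}u,u).
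\]

In \eqref{H1} we may assume that $\ell\leq\operatorname{diam}\Gamma$, since otherwise the operator vanishes. For $F$ supported in $B(z,2\ell)$, \eqref{eq:stability} and \eqref{eq:newton} give
\[
\int UF=\int_\Gamma f\,\N F=(u,K_h^{-1}\Pi\N F)\leq C\ell^{\frac12}\norm{u}\norm{F}.
\]
Hence, on the functions $u$ that vanish on $D(z,2\ell)$, the map $u\mapsto U\in\HH(2\ell)$ has norm at most $C\ell^{1/2}$. We pass from $\HH(2\ell)$ to $\HH(\frac32\ell)$ by $d+1$ restrictions, each reducing the radius by $\delta$. By the first estimate of Lemma \ref{lem:interior}, each restriction has $a_j\leq Cj^{-1/(d+1)}$, so their product has a bounded Hilbert--Schmidt norm. By the second estimate, the map $U\mapsto f|_{D(z,\ell)}$ is well defined on $\HH(\frac32\ell)$ and has norm at most $C\ell^{-3/2}$. The composition of these maps has Hilbert--Schmidt norm at most $C\ell^{-1}$, which is \eqref{H1}.
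\end{proof}

\subsection{The optimal accuracy}
We can now state and prove the main result.

\begin{theorem}
\label{thm:main}
On a conforming, shape-regular and quasi-uniform triangulation with $N\geq2$ elements, let $\mV$ be one of the following matrices:
\begin{enumerate}
\item[(a)] $\mV_{TT'}=(A_h^{-s}1_T,1_{T'})$, where $0<s<1$ and $A_h$ is the lowest order mixed Laplacian \eqref{eq:grad} on a bounded polyhedral Lipschitz domain in $\reals^d$;
\item[(b)] $\mV_{TT'}=(K1_T,1_{T'})$, where $K$ is the Laplace single layer operator on the connected boundary of a bounded Lipschitz polyhedron in $\reals^{d+1}$, $d\geq2$, in which case $s=\frac12$.
\end{enumerate}
There are constants $c$, $C$ and $k_0$, depending only on the geometry, on $s$ and on the mesh regularity, for which the following statements hold.
\begin{enumerate}
\item[(i)] For $1\leq k\leq cN$,
\[
c\,k^{-\frac12-\frac{2s}d}\leq\varepsilon_k(\mV^{-1})\leq C\,k^{-\frac12-\frac{2s}d}.
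\]
The upper bound holds for all $k\geq1$.
\item[(ii)] For $k_0\leq k\leq cN$, the infimum of $\kappa(\mB\mV)-1$ over all symmetric positive definite $\mB$ with $\nnz(\mB)\leq kN$ satisfies the same two bounds.
\item[(iii)] If $r\geq h$ and $\mB$ is symmetric positive definite, with $\mB_{TT'}=0$ whenever $|x_T-x_{T'}|>r$, then $\kappa(\mB\mV)\geq cr^{-2s(1-s)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:fraclap} and \ref{lem:singlelayer}, a diagonal scaling of $\mV^{-1}$ satisfies \eqref{A1}--\eqref{A3}. Statement (i) thus follows from Theorems \ref{thm:upper} and \ref{thm:lower}, and (iii) follows from Theorem \ref{thm:local}.

For (ii), take $k_0$ so large that the symmetric matrix of Theorem \ref{thm:upper} has relative error $\varepsilon\leq\frac12$. It is then positive definite, and $\kappa\leq(1+\varepsilon)/(1-\varepsilon)\leq1+4\varepsilon$. Conversely, a matrix with condition number $\kappa$ has a multiple with relative error $(\kappa-1)/(\kappa+1)$. Hence $\kappa-1\geq2\varepsilon_k(\mV^{-1})$.
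\end{proof}

\begin{rem}
For the single layer operator in $\reals^3$ we have $d=2$ and $s=\frac12$. For $C/N\leq\varepsilon\leq c$, the least number of entries that gives the contraction number $\varepsilon$ is then of the exact order $N/\varepsilon$. The rate of general spectral sparsification would correspond to $N/\varepsilon^2$. By (iii), a pattern that reaches only a fixed number of element layers gives a condition number of at least $ch^{-1/2}$.
\end{rem}

\begin{rem}
Theorems \ref{thm:upper} and \ref{thm:lower} also apply to operators of positive order themselves. Consider the integral fractional Laplacian, $0<s<1$, on a bounded polyhedral Lipschitz domain, discretized by continuous piecewise linear functions with zero exterior values. Let the mesh be quasi-uniform and sufficiently fine, and let $\mA$ be $h^{2s-d}$ times the stiffness matrix. The inverse inequality and the interpolant of a bump function give \eqref{A3}. The entries between nodes $\rho$ mesh widths apart are at most $C\rho^{-d-2s}$, which gives \eqref{A1}. Each nodal value is a local average against a bounded dual basis function, and the Cauchy--Schwarz inequality then gives \eqref{A2}. Hence the best approximation of this stiffness matrix with $kN$ entries, $1\leq k\leq cN$, also has a relative energy error of the exact order $k^{-1/2-2s/d}$.
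\end{rem}

\end{document}
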